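# Generating the Feasible Paths of a Hidden Decomposable Circuit from Examples and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural statistical testing needs many distinct feasible paths, while the tester has only some examples and a solver that checks one path at a time. This paper considers feasible sets $F\subseteq\{0,1\}^n$ described by an unknown decomposable circuit (DNNF) of polynomial size. This class allows long-range dependencies, and no order or grouping of the attributes is given. From uniform examples and membership queries, two generators are learned. Both call the solver and output only feasible paths. For any fixed $\alpha>0$, the first spreads all but an inverse-polynomial part of its probability over $\Omega(|F|^{1-\alpha})$ paths; it uses polynomially many examples and time $n^{O(\log n)}$. The second is almost uniform on $F$ and uses $2^{O(\sqrt n\log n)}$ examples and time. Neither bound depends on the fraction of feasible paths.

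## 1 Introduction

Structural statistical testing draws paths at random in a control flow graph and asks a constraint solver to turn them into test cases [2]. The method breaks down when almost all paths are infeasible. Baskiotis, Sebag and Gaudel [1] proposed to learn a better generator from a few feasible examples. They identified long-range dependencies between branches as the main obstacle. Their method divides the examples into conjunctive subconcepts and recombines paths within each of them. Its gains were established experimentally, and the distribution of the generated paths was left for further study.

This paper asks how much of the feasible set can provably be reached when the dependency structure is hidden. The feasible set $F\subseteq\{0,1\}^n$ is assumed to have a decomposable circuit with at most $s$ gates. The learner knows $n$ and $s$, receives independent uniform elements of $F$, and can test membership in $F$. Two results are proved, for generators that retain access to the membership test.

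- With $(s/\varepsilon)^{O(1/\alpha)}$ examples and time $n^{O(\log(s/\varepsilon)/\alpha)}$, one obtains a generator whose outputs, apart from a total mass $\varepsilon$, each have probability at most $2|F|^{\alpha-1}$ (Theorem 1).
- When $s$ and $1/\varepsilon$ are polynomial in $n$, one obtains a generator within total variation distance $\varepsilon$ of uniform, with $2^{O(\sqrt n\log n)}$ examples and time (Theorem 2).

The circuit is never reconstructed. The algorithm learns only which sets of attributes can be flipped together. Such a set may be large and scattered along the path. If it is useful often enough, however, it can be read exactly from two conditional frequency tables, each conditioned on few attributes.

Section 2 gives the model. Section 3 presents the algorithm and the propositions behind it. Section 4 derives the two theorems, and Section 5 discusses related work and what remains open.

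## 2 Position of the problem

As in the extended Parikh representation of [1], a path of bounded length is described by the successor taken at each occurrence of each node. After binary coding, with a code for occurrences that do not take place, a path is a word of $\{0,1\}^n$, $n\ge2$. Let $F$ be the nonempty set of feasible words, $D$ the uniform distribution on $F$, and $H=\log|F|$. Logarithms are in base 2.

The learner receives independent *examples* from $D$ and may ask an *oracle* whether a word belongs to $F$. It returns a *generator*, a randomized procedure which may call the oracle but receives no further examples. Running times count each oracle call as one step.

Fig. 1 gives a small illustration.

```
for j = 1..d:  if (v[j] > 0)  ...
for j = 1..d:  if (v[j] < 0)  ...
for j = 1..d:  if (v[j] != 0) ...
```

**Fig. 1.** Here $n=3d$. A path $x$ is feasible iff every triple $(x_j,x_{d+j},x_{2d+j})$ lies in $\{000,101,011\}$.

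The fraction of feasible paths is $(3/8)^d$. The feasible set is a product of three-element sets, but its factors are interleaved, and the learner is not told where they are.

## 3 Overview

This section first defines the class of feasible sets and shows where the usual operators fail. It then divides the feasible set into products, shows how to learn moves inside them, and analyzes the resulting random walk.

### 3.1 Decomposable Circuits

**Definition:** *Decomposable circuit.*
The circuit is acyclic. Each gate $g$ has a nonempty scope $V(g)\subseteq[n]$ and defines a nonempty set $L(g)\subseteq\{0,1\}^{V(g)}$.

- A *leaf* assigns one value to one attribute.
- A *product* gate has two children with disjoint scopes and defines the Cartesian product of their sets.
- A *union* gate has two children with the same scope and defines the union of their sets. These sets may overlap.

The output gate has scope $[n]$.

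Throughout the paper, $F$ is the set defined by the output gate of an unknown circuit with at most $s$ gates. In particular $s\ge n$.

Up to a polynomial change of size, these are the DNNF circuits of Darwiche [3]. They express, with polynomial overhead, DNF formulas, read-once branching programs, nondeterministic automata reading the attributes in any order, and the words of length $n$ of a context-free grammar. They also express projections of CNF formulas of treewidth $O(\log n)$. The assumption therefore holds when the unrolled path condition, including its hidden program variables, is a polynomial-size formula of this kind. The two children of a union gate may decompose the attributes in unrelated ways.

### 3.2 The Failure of Fixed Operators

Let $\mathrm{lgg}(x,y)$ denote the least general generalization of $x$ and $y$, that is, the smallest subcube containing both.

**Proposition 1:** *A small circuit can defeat the usual operators.*
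The set $F$ of Fig. 1 has a circuit of size $O(d)$. For independent $x,y\sim D$:

1. no word at Hamming distance one from $x$ is feasible;
2. a uniform word of $\mathrm{lgg}(x,y)$ is feasible with probability $(2/3)^d$;
3. at any fixed cut, the head of $x$ followed by the tail of $y$ is a feasible word different from both parents with probability at most $(5/9)^d$.

*Proof.*
The circuit is a product of $d$ circuits of constant size. Any two allowed triples differ in exactly two positions, which gives (1). Two random triples differ with probability $2/3$, and then half of their lgg is allowed. This gives (2).

Any two entries of an allowed triple determine the third. For a cut at $t\le d$ or $t\ge2d$, a feasible offspring thus equals a parent. For $d<t<2d$, each triple requires the parents to agree on one specified entry, which has probability $5/9$. ∎

By (1), each conjunctive subconcept of this set contains a single path. A division into conjunctions gains nothing here, so we divide into more general products.

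### 3.3 Divide into Cells

**Definition:** *Blocks, rules and cells.*
A *block* is a nonempty set $B\subseteq\{0,1\}^S$. Its scope $S$ may be empty. A *rule* with head $g$ is an inclusion

$$B\times L(g_1)\times\dots\times L(g_j)\subseteq L(g),\qquad 0\le j\le2, \tag{1}$$

in which the scopes on the left partition $V(g)$. A *derivation* is a finite tree of rules. Its root has the output gate as head, and the children of rule (1) have heads $g_1,\dots,g_j$. The *cell* of a derivation is the product of its blocks.

By induction, the scopes of these blocks partition $[n]$ and the cell is contained in $F$.

The next proof uses the tree-cutting idea of circuit depth reduction [6], with the logarithm of the number of solutions in place of the degree.

**Proposition 2:** *Few cells with small blocks.*
Let $\ell\ge1$ be an integer and $m=\lfloor 2H/\ell\rfloor+1$. There is a family of at most $s^3$ rules, whose blocks have at most $4^\ell$ elements, such that every $x\in F$ lies in the cell of a derivation made of at most $m$ of these rules.

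*Proof.*
Fix a parse tree of $x$. Starting at the output, keep both children of a product gate. At a union gate, keep one child whose set contains the corresponding restriction of $x$. This gives a tree, because the children of a product have disjoint nonempty scopes.

We mark nodes from the leaves upward. When $g$ is reached, let $\partial g$ be the set of its marked proper descendants with no marked node between them and $g$. Put

$$\rho(g)=\log|L(g)|-\sum_{g'\in\partial g}\log|L(g')|,$$

$$\Phi(g)=\Big\{u:\ \{u\}\times\prod_{g'\in\partial g}L(g')\subseteq L(g)\Big\},$$

where $u$ ranges over assignments to the remaining attributes of $V(g)$. The restriction of $x$ belongs to $\Phi(g)$, since the subtree below each $g'$ may be replaced by any parse tree of that gate. Hence $1\le|\Phi(g)|\le2^{\rho(g)}$, and $\rho(g)\ge0$.

Mark $g$ if it is the root, if $\rho(g)\ge\ell$, or if $|\partial g|=2$. By induction, every node has $|\partial g|\le2$ and every unmarked node has $|\partial g|\le1$. Leaves are never marked.

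For a marked node $g$, let $B_g$ be the product of $\Phi(c)$ over its unmarked children $c$ in the parse tree. Then $|B_g|\le4^\ell$, the restriction of $x$ lies in $B_g$, and

$$B_g\times\prod_{g'\in\partial g}L(g')\subseteq L(g).$$

These rules form a derivation whose cell contains $x$.

A rule is determined by $g$, by the chosen child if $g$ is a union, and by the highest marked node, if any, in the subtree of each kept child. This leaves at most $\max(s^2,2s)=s^2$ possibilities for each $g$. Over all $x$, at most $s^3$ rules occur.

Finally, the sum of $\rho(g)$ over the marked nodes telescopes to $H$. So at most $H/\ell$ of them have $\rho(g)\ge\ell$. If the derivation has more than one rule, all its leaves are of this kind, and it has fewer binary nodes than leaves. With the root, there are at most $2H/\ell+1$ marked nodes. ∎

Fix such a derivation for every $x$, and let $Z(x)$ be its cell. Cells are distinguished by their sets of rules, so there are at most $M=s^{3m}$ of them. They may overlap heavily. They are used only in the analysis.

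For $0<\eta<1/2$, put

$$\theta=\eta\,4^{-\ell}s^{-3}. \tag{2}$$

**Definition:** *Popular moves and regular cells.*
A set $\Delta\subseteq[n]$ is a *popular move* if there are $S\subseteq[n]$, words $u,u'\in\{0,1\}^S$ and a set $C\subseteq\{0,1\}^{[n]\setminus S}$ such that

$$\Delta=\{i\in S:u_i\ne u'_i\},\qquad \{u,u'\}\times C\subseteq F,\qquad |C|\ge\theta|F|.$$

A cell is *regular* if it has at least $\eta|F|/M$ elements and any two elements of any one of its blocks differ by a popular move.

**Proposition 3:** *Most paths have a regular cell.*
For $x\sim D$, the cell $Z(x)$ is regular with probability at least $1-2\eta$.

*Proof.*
For a block $B$, let $C_B=\{y:B\times\{y\}\subseteq F\}$. If $|C_B|\ge\theta|F|$, all differences within $B$ are popular. Otherwise, every cell using $B$ lies in $B\times C_B$, whose $D$-measure is below $4^\ell\theta=\eta/s^3$. There are at most $s^3$ blocks, so these cells cover measure at most $\eta$. The cells with fewer than $\eta|F|/M$ elements also cover measure at most $\eta$. ∎

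### 3.4 Learning the Moves

There are $2^n$ candidate moves, and the oracle may reject every near miss. The examples are therefore used to narrow the search. For a partial assignment $P$, let $F_P$ be the set of feasible words extending it. When $F_P$ is nonempty, put $p_i(P)=\Pr_{x\sim D}(x_i=1\mid x\in F_P)$.

**Proposition 4:** *Every popular move has a short description.*
Let $k=\lceil7\log(1/\theta)\rceil$ and $\tau=\theta\,18^{-k}$. For every popular move $\Delta$, there are partial assignments $P,P'$ to a common set of at most $k$ attributes such that $D(F_P),D(F_{P'})\ge\tau$ and

$$|p_i(P)-p_i(P')|\ \ge 0.8\quad(i\in\Delta),\qquad |p_i(P)-p_i(P')|\ \le0.6\quad(i\notin\Delta). \tag{3}$$

*Proof.*
Let $S,u,u',C$ witness that $\Delta$ is popular. Starting from empty assignments, we extend $P$ and $P'$ one attribute at a time. Inside $S$, they agree with $u$ and $u'$ respectively. Outside $S$, they agree with each other. Let $C_P$ be the set of elements of $C$ consistent with these common outside values, and consider

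$$\Psi=\frac{|C_P|^2}{|F_P|\,|F_{P'}|}.$$

Initially $\Psi\ge\theta^2$. At all times $\Psi\le1$, because $\{u\}\times C_P\subseteq F_P$ and $\{u'\}\times C_P\subseteq F_{P'}$.

Suppose that attribute $i$ violates (3). It is then unassigned. Let $p$ and $p'$ be its distributions in $F_P$ and $F_{P'}$.

*Case $i\in\Delta$.* Assign $u_i$ in $P$ and $u'_i$ in $P'$. Since

$$p(u_i)+p'(u'_i)=1+p(u_i)-p'(u_i)<1.8,$$

the denominator of $\Psi$ is multiplied by less than $0.81$. The set $C_P$ does not change.

*Case $i\notin\Delta$.* For $y$ uniform in $C_P$, the words $(u,y)$ and $(u',y)$ agree at $i$. Let $q$ be the distribution of their common value. By the Cauchy–Schwarz inequality,

$$\sum_{v\in\{0,1\}}\sqrt{p(v)p'(v)}\le\sqrt{1-|p(1)-p'(1)|^2}<0.8.$$

The two numbers $q(v)-\frac{10}9\sqrt{p(v)p'(v)}$ thus sum to more than $1/9$, and one of them exceeds $1/18$. Assign that value $v$ in both $P$ and $P'$. Then $|C_P|$ is multiplied by $q(v)\ge1/18$, and $\Psi$ is multiplied by

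$$\frac{q(v)^2}{p(v)p'(v)}\ge\frac{100}{81}.$$

In both cases $C_P$ stays nonempty and $\Psi$ grows by a factor of at least $100/81$. The process therefore stops after at most $\log(1/\theta)/\log(10/9)\le k$ steps. At that point (3) holds, and $|F_P|,|F_{P'}|\ge|C_P|\ge\tau|F|$. ∎

The number of assigned attributes does not depend on the size of $\Delta$. The learner can thus afford to try all descriptions (Fig. 2).

```
Algorithm Moves
Input: a list of examples, an integer k
Initialize Moves = { empty set }
For every pair P, P' of assignments to a common set of at most k attributes
    If P and P' are each extended by some example
        Compute the conditional frequencies f_i(P), f_i(P') of x_i = 1
        Add { i : |f_i(P) - f_i(P')| > 0.7 } to Moves
Return Moves
```

**Fig. 2.** Algorithm Moves. It makes no oracle call.

**Proposition 5:** *Identifying all popular moves.*
With $\theta^{-O(1)}$ examples and time $n^{O(k)}$, Algorithm Moves returns a family $\mathcal M$ of at most $(5n)^k$ sets. With probability at least $1-\eta$, this family contains every popular move.

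*Proof.*
There are at most $(4n+1)^k$ pairs to consider, and at most $(2n+1)^{k+1}$ conjunctions of at most $k+1$ literals. Take $O(\tau^{-2}(k\log n+\log(1/\eta)))$ examples. This is $\theta^{-O(1)}$, since $n\le s\le1/\theta$.

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all these conjunctions have empirical frequency within $\tau/100$ of their probability. Whenever $D(F_P)\ge\tau$, it follows that $|f_i(P)-p_i(P)|\le2/99<0.03$ for all $i$. For the pair given by Proposition 4, the threshold $0.7$ then returns exactly $\Delta$. ∎

### 3.5 Generalizing from a Seed

Let $R=|\mathcal M|$. For $x\in F$, let $x\cdot\Delta$ be the word obtained by flipping the attributes in $\Delta$ if that word is feasible, and $x$ otherwise. One step of the walk replaces $x$ by $x\cdot\Delta$, with $\Delta$ uniform in $\mathcal M$. It costs one oracle call.

Let $Q_x$ be the distribution after $T$ steps from $x$. The transition matrix is symmetric, so $D$ is stationary and $Q_x(y)=Q_y(x)$.

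The walk need not be connected, and $\mathcal M$ may contain many moves unrelated to the cells. All we need is that neighbouring starting points usually lead to similar distributions. This follows from a known entropy argument [9], reproduced here in the required form.

**Proposition 6:** *Local equilibrium.*
Put $b(x)=\max_{\Delta\in\mathcal M}\|\sqrt{Q_x}-\sqrt{Q_{x\cdot\Delta}}\|_2^2$. Then

$$\mathbb E_{x\sim D}\,b(x)\le 2Rn/T. \tag{4}$$

Moreover, if $x_0\sim D$ and $x\sim Q_{x_0}$, then

$$\Pr\big(\exists\Delta\in\mathcal M:\ Q_{x_0}(x\cdot\Delta)<Q_{x_0}(x)/2\big)\le24R^2n/T. \tag{5}$$

*Proof.*
Let $(X_t)$ be the walk started from $D$. Let $e_t$ be the conditional entropy of $X_t$ given $X_0$, in nats. By stationarity and the Markov property,

$$e_{t+1}-e_t=I(X_1;X_{t+1}\mid X_0).$$

These increments are nonincreasing by data processing, and their sum is at most $\ln|F|\le n$. Writing $Q'_x$ for the distribution after $T+1$ steps, we obtain

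$$\mathbb E_{x\sim D}\ \frac1R\sum_{\Delta\in\mathcal M}\mathrm{KL}(Q_{x\cdot\Delta}\,\|\,Q'_x)=e_{T+1}-e_T\le\frac nT.$$

For any distributions $a$ and $a'$, $\mathrm{KL}(a\|a')\ge\|\sqrt a-\sqrt{a'}\|_2^2$. Since the empty move belongs to $\mathcal M$, the triangle inequality gives

$$b(x)\le2\sum_{\Delta\in\mathcal M}\big\|\sqrt{Q_{x\cdot\Delta}}-\sqrt{Q'_x}\big\|_2^2.$$

This proves (4).

For (5), use symmetry to draw $x\sim D$ first and then $x_0\sim Q_x$. If $Q_{x\cdot\Delta}(x_0)<Q_x(x_0)/2$, then

$$Q_x(x_0)\le12\Big(\sqrt{Q_x(x_0)}-\sqrt{Q_{x\cdot\Delta}(x_0)}\Big)^2.$$

Summing over $x_0$ and $\Delta$ bounds the probability in (5) by $12R\,\mathbb E\,b(x)$. ∎

## 4 Theoretical Validation

This section establishes the two guarantees for the learned generator.

### 4.1 Setting

Fix $0<\varepsilon\le1/2$ and put $\eta=\varepsilon^2/8$. The learner chooses $\ell$, defines $\theta$ by (2), and runs Algorithm Moves. It then draws $N$ fresh examples, called *seeds*. On each call, the generator picks a uniform seed, walks for $T$ steps and outputs the final word. Every output is feasible.

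Let $\nu$ be the output distribution, given the examples. The two theorems differ only in the choice of $\ell$, $N$ and $T$. Both proofs fix a family $\mathcal M$ containing all popular moves, and account at the end for the probability, at most $\eta$, that it does not. The seeds are independent of $\mathcal M$.

### 4.2 Results

**Theorem 1:** *Generating $|F|^{1-\alpha}$ paths in quasi-polynomial time.*
Let $F\subseteq\{0,1\}^n$ have a decomposable circuit with at most $s$ gates, and let $0<\alpha,\varepsilon\le1/2$. Given $n,s,\alpha,\varepsilon$, the learner uses $(s/\varepsilon)^{O(1/\alpha)}$ uniform examples. Learning, and each call to the generator with its membership oracle, take time $n^{O(\log(s/\varepsilon)/\alpha)}$. With probability at least $1-\varepsilon$ over the examples,

$$\nu\big\{x:\ \nu(x)>2|F|^{\alpha-1}\big\}\le\varepsilon. \tag{6}$$

*Proof.*
Take $\ell=\lceil27\log(s/\eta)/\alpha\rceil$, $T=\lceil24R^2n/\eta\rceil$ and a single seed $x_0$, so that $\nu=Q_{x_0}$. The resource bounds follow from Proposition 5.

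The proof multiplies bounds on conditional probabilities along the derivation of the output word. For $A\subseteq\{0,1\}^S$ and a word $x$ with $x_S\in A$ and $\nu(x)>0$, put

$$r(A,x)=\frac{\nu(x)}{\nu(A\times\{x_{[n]\setminus S}\})}.$$

Enlarging $A$ within the same scope cannot increase $r(A,x)$, and $r(F,x)=\nu(x)$.

*Products.* Fix sets $A,A'$ with disjoint scopes, and $K\ge1$. Among the words whose restrictions lie in $A$ and $A'$, those violating

$$r(A\times A',x)\le K\,r(A,x)\,r(A',x) \tag{7}$$

have $\nu$-measure at most $1/K$. To see this, fix the attributes outside the two scopes and condition on $A\times A'$. Let $\pi$ be the resulting distribution, with marginals $\pi_1$ and $\pi_2$. At $(a,a')$, the three ratios in (7) are

$$\pi(a,a'),\qquad \frac{\pi(a,a')}{\pi_2(a')},\qquad \frac{\pi(a,a')}{\pi_1(a)}.$$

A violation therefore means $\pi(a,a')<\pi_1(a)\pi_2(a')/K$. These pairs have total probability at most $1/K$.

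*Rules.* Each rule of Proposition 2 has at most three factors, so splitting it takes at most two applications of (7). Take $K=2s^3/\eta$. Outside a set of $\nu$-measure at most $\eta$, every rule (1) in the derivation of $x$ then satisfies

$$r(L(g),x)\le K^2\,r(B,x)\prod_{i=1}^j r(L(g_i),x). \tag{8}$$

The union bound here runs over the $s^3$ rules. Neither the number of cells nor their overlap enters it.

*Blocks.* Call $x$ *flat* if $\nu(x\cdot\Delta)\ge\nu(x)/2$ for every $\Delta\in\mathcal M$. Suppose that $x$ is flat and $Z(x)$ is regular. Replacing the restriction of $x$ to a block $B$ of $Z(x)$ by any element of $B$ gives a feasible word, reached by a popular move. Hence $r(B,x)\le2/|B|$.

Call $x$ *good* if it is flat, its cell is regular, and (8) holds throughout its derivation. For good $x$, multiplying (8) over at most $m$ rules gives

$$\nu(x)\le\frac{(2K^2)^m}{|Z(x)|}\le\frac{(8s^9/\eta^2)^m}{\eta|F|}\le\frac{(s/\eta)^{9m}}{|F|}.$$

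If $H\ge\ell$, then $m\le3H/\ell$, and the choice of $\ell$ gives $\nu(x)\le|F|^{\alpha-1}$. If $H<\ell$, any two feasible words differ by a popular move: take $S=[n]$ and note that $1\ge\theta|F|$. Flatness alone then gives $\nu(x)\le2/|F|$.

Finally, draw $x_0\sim D$ and $x\sim Q_{x_0}$. The word $x$ has distribution $D$. By Proposition 3, inequality (5) and the bound preceding (8), it fails to be good with probability at most $4\eta$. By Markov's inequality, (6) fails for at most a fraction $4\eta/\varepsilon=\varepsilon/2$ of the seeds. Adding $\eta$ for the learning of $\mathcal M$ completes the proof. ∎

Under (6), the $j$-th call repeats an earlier output with probability at most $\varepsilon+2(j-1)|F|^{\alpha-1}$. For every $t\le\varepsilon|F|^{1-\alpha}$, the first $t$ calls therefore yield at least $(1-2\varepsilon)t$ distinct feasible paths in expectation. This is the objective of [1], the production of new feasible paths.

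**Theorem 2:** *Almost uniform generation in subexponential time.*
Let $F\subseteq\{0,1\}^n$ have a decomposable circuit with at most $s$ gates. Suppose that the learner is given $n$, $s$, $0<\varepsilon\le1/2$ and a bound $h\ge\max(1,\log|F|)$; the choice $h=n$ is always valid. The number of uniform examples, the learning time, and the time of each call to the generator with its membership oracle are at most

$$2^{O\left(\sqrt{h\log s\,\log n}\ +\ \log n\,\log(s/\varepsilon)\right)}.$$

With probability at least $1-\varepsilon$ over the examples, $d_{TV}(\nu,D)\le\varepsilon$.

*Proof.*
Take $\ell=\lceil\sqrt{h\log s/\log n}\,\rceil$ and $\bar M=s^{3(\lfloor2h/\ell\rfloor+1)}\ge M$. Put

$$N=\lceil\bar M/\eta^2\rceil,\qquad T=\lceil2\bar MRn^2/\eta^2\rceil.$$

The resource bounds follow from Proposition 5, since $k=O(\ell+\log(s/\varepsilon))$.

For a cell $Z$, let $Q_Z$ be the average of $Q_y$ over $y\in Z$. We first show that most starting points can be replaced by their cell.

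We use the Efron–Stein inequality [17]. If $x,y$ are independent draws from a product distribution, and $x^{(j)}$ is obtained by resampling the $j$-th factor of $x$, then every vector-valued function $\psi$ satisfies

$$\mathbb E\|\psi(x)-\psi(y)\|_2^2\le\sum_j\mathbb E\|\psi(x)-\psi(x^{(j)})\|_2^2.$$

Apply this to $\psi(x)=\sqrt{Q_x}$ under the uniform distribution on a regular cell $Z$. At most $n$ blocks have nonempty scope, and resampling one of them applies a move of $\mathcal M$. Hence

$$\mathbb E_{x,y\in Z}\|\sqrt{Q_x}-\sqrt{Q_y}\|_2^2\le n\,\mathbb E_{x\in Z}\,b(x).$$

Since $d_{TV}(a,a')\le\|\sqrt a-\sqrt{a'}\|_2$, convexity and (4) give

$$\frac1{|F|}\sum_{x\in Z}d_{TV}(Q_x,Q_Z)^2\le\frac n{|F|}\sum_{x\in F}b(x)\le\frac{\eta^2}{\bar M}.$$

Sum over the regular cells and apply the Cauchy–Schwarz inequality. The remaining words have measure at most $2\eta$ by Proposition 3, so

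$$\mathbb E_{x\sim D}\,d_{TV}(Q_x,Q_{Z(x)})\le3\eta. \tag{9}$$

For seeds $x^1,\dots,x^N$ we have $\nu=\frac1N\sum_iQ_{x^i}$, while stationarity gives $D=\mathbb E_{x\sim D}Q_x$. Replace each $Q_x$ by $Q_{Z(x)}$ in both mixtures. By (9), the total expected error is at most $6\eta$.

The distance between the two new mixtures is at most that between the empirical and true distributions of $Z(x)$. This variable takes at most $\bar M$ values. Bounding each empirical error by its standard deviation, the expected distance is at most $\frac12\sqrt{\bar M/N}\le\eta$.

Thus $\mathbb E\,d_{TV}(\nu,D)\le7\eta$. By Markov's inequality, the total failure probability is at most $7\eta/\varepsilon+\eta\le\varepsilon$. ∎

## 5 Discussion and Perspectives

The approach keeps the divide and generate scheme of [1], with two changes. The parts are products of small blocks rather than conjunctions, and they are never computed. The operators are learned from the examples, which lets them follow dependencies that ignore the program order.

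The closest formal model is due to De, Diakonikolas and Servedio [4]. They learn an almost uniform generator for an $s$-term DNF formula in time $n^{O(\log(s/\varepsilon))}$, without queries. On that class their guarantee is stronger than Theorem 1, but the set of Fig. 1 already needs $3^d$ terms. Kalavasis, Li and Zampetakis [16] study learning to sample through reductions to learning, counting and sampling procedures for the concept class. Query algorithms for DNF formulas use locally mixing walks [12], or a pairwise test like that of [1] to cluster the examples [13].

Automaton learning [5] is efficient relative to a given reading order. In Fig. 1, the program order requires at least $2^d$ states. When the automaton or the decomposable circuit is supplied, approximate counting is polynomial [14, 15]. To my knowledge, no subexponential algorithm with either of the present guarantees was known for hidden decomposable circuits, or even for general read-once branching programs.

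Several ingredients come from earlier work. Walking on a constrained set by a list of moves is the Markov basis method of Diaconis and Sturmfels [8]. Conditioning on few attributes, with a potential bounding their number, is familiar from correlation rounding [7]. Using a walk that has reached only local equilibrium is the theme of [10], and Proposition 6 follows [9]. Starting a slowly mixing chain from examples, as in Theorem 2, is analyzed by Koehler, Lee and Vuong [11], for whom the chain is given. The new steps are the exact recovery of arbitrarily large popular moves in Proposition 4, and the pointwise argument of Theorem 1, which tolerates exponentially many overlapping cells.

The results fall short of polynomial-time uniform generation. Theorem 1 guarantees many different paths, but its distribution may be far from uniform. Both theorems require uniform examples and a small decomposable circuit, and both generators keep calling the solver. The constants in the exponents are too large for direct use.

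The main open question is whether almost uniform generation is possible in quasi-polynomial time. The present method learns changes within blocks of small entropy and leaves the choice of the cell to the seeds. Going further would require learning to exchange parts of a path that themselves have large entropy.
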